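# Approximation capabilities of shallow neural networks on unbounded convex domains

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when shallow neural networks are dense in $L^p(\Omega)$, for every unbounded convex domain $\Omega\subset\mathbb R^n$, every measurable activation function and every $1\le p<\infty$. Apart from one exceptional case, the $p$-integrable networks are either dense or all zero, and the shape of $\Omega$ together with a condition in one variable decides which. In particular, the usual activation functions give universal approximators on all light cones, which answers a question of Wang and Qu, while some smooth monotone sigmoids do not. We also extend their lifting theorem on $\mathbb R\times[0,1]^{n-1}$ from $p\ge2$ to the optimal range $p>1$. The exceptional case is $p=1$ on a cylinder, where we compute the closure of the networks exactly.

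## 1 Introduction

On a compact set, one hidden layer is enough to approximate every continuous function. Cybenko [3] proved this for continuous sigmoids, and Leshno, Lin, Pinkus and Schocken [7] showed that polynomials are essentially the only activation functions for which it fails. On a domain of infinite volume the $L^p$ problem is different, because a single neuron is usually not integrable.

Wang and Qu [14, Theorem 3.1] proved a lifting theorem: for $2\le p<\infty$, density of shallow networks in $L^p(\mathbb R)$ implies density in $L^p(\mathbb R\times[0,1]^{n-1})$. They also showed that sigmoid, ReLU, ELU, Softplus and LeakyReLU networks express no nonzero $L^p$ function on a half-plane. They left open the case of light cones, even for a planar sector of angle less than $\pi$.

In this paper we treat all unbounded convex domains and all measurable activation functions $\phi$. Such a domain $\Omega$ is of one of three kinds, and our results are as follows.

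**(a)** If $\Omega$ contains a half-plane, no shallow network is a nonzero element of $L^p(\Omega)$ (Theorem 4.2).

**(b)** If $\Omega$ contains no line, place the origin in $\Omega$ and put
$$w_\Omega(t)=\frac{\lambda_n(\{x\in\Omega:|x|<1+t\})}{1+t},\qquad t\ge0 .$$
For $1\le p<\infty$, shallow networks are dense in $L^p(\Omega)$ if and only if some shallow network $g$ in one variable satisfies $0<\int_0^\infty|g|^pw_\Omega<\infty$. Otherwise they express no nonzero element of $L^p(\Omega)$ (Theorem 4.3).

**(c)** If $\Omega$ is a cylinder $\mathbb R\times K$ with $K$ bounded, the same alternative holds for $1<p<\infty$, with the condition $0<\int_{\mathbb R}|g|^p<\infty$ (Theorem 4.3). For $p=1$, no activation function of polynomial growth gives density. For example, ReLU networks approximate $f\in L^1(\Omega)$ if and only if $\int_{\mathbb R}f(t,x)\,dt$ is a polynomial in $x$ of degree at most two (Theorem 5.1, Corollary 5.2).

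Other results on noncompact domains use different norms. Hornik [6] works with finite measures. Van Nuland [9] approximates functions in $C_0(\mathbb R^n)$ uniformly. Neufeld and Schmocker [8] treat weighted spaces, and their $L^p$ theorem covers Lebesgue measure only on bounded domains. For convex domains of infinite volume we know of no result beyond [14]. Table 1 compares the results for ReLU.

*Table 1. Shallow ReLU networks in $L^p(\Omega)$, $n\ge2$, $p<\infty$.*

| Domain | Exponent | Dense? | Reference |
|---|---|---|---|
| $\mathbb R\times[0,1]^{n-1}$ | $p\ge2$ | yes | [14] |
| $\mathbb R\times[0,1]^{n-1}$ | $1<p<2$ | yes | Theorem 3.6 |
| $\mathbb R\times[0,1]^{n-1}$ | $p=1$ | no | Corollary 5.2 |
| convex, containing no line (light cones, orthants, paraboloids) | $p\ge1$ | yes | Theorem 3.6 |
| $\mathbb R\times\mathbb R^+$, $\mathbb R^n$ | $p\ge1$ | no | [14] |
| convex, containing a half-plane | $p\ge1$ | no | Theorem 4.2 |
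| double light cone | $p\ge1$ | yes | Example 6.1 |

Several of our tools are borrowed. We use duality as in [3], [14], and smoothing of the activation function as in [7]. The moment arguments of Section 3.2 are of a kind familiar from uniqueness theorems for the Radon transform [1], [13]. Isolating one term of a sum of ridge functions by derivatives or differences is a standard device [2], [5].

**Notations.** Throughout, $n\ge2$, $1\le p<\infty$, and $q$ is the conjugate exponent; $\mathbb R^+=(0,\infty)$; $\lambda_n$ is Lebesgue measure; $I_A$ is the indicator of $A$; $g^{L_y}(x)=g(\langle y,x\rangle)$; $\Delta_vF(x)=F(x+v)-F(x)$, and $\Delta_v^m$ is the $m$-th iterate; $f\asymp g$ means that $f/g$ lies between two positive constants.

## 2 Neural networks and convex domains

**Activation functions.** An activation function is any Lebesgue measurable $\phi:\mathbb R\to\mathbb R$. It is a *sigmoid* if it tends to $0$ at $-\infty$ and to $1$ at $+\infty$.

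**Representation spaces.** Let $\mathcal S_n(\phi)$ be the linear span of the functions $\phi(\langle y,x\rangle+\varrho)$, where $y\in\mathbb R^n$ and $\varrho\in\mathbb R$. Define $\mathcal S_1(\phi)$ likewise. Precomposition with an affine map takes networks to networks. Identifying functions that agree a.e. on $\Omega$, we write
$$\mathcal N^p(\phi,\Omega)=\mathcal S_n(\phi)\cap L^p(\Omega).$$
We call $\mathcal S_n(\phi)$ a *universal approximator* in $L^p(\Omega)$ when this subspace is dense. The property passes to measurable subsets of $\Omega$ by restriction.

**Convex domains.** A convex domain is a nonempty open convex set. After a translation we assume $0\in\Omega$. Its recession cone
$$C=\{v:\Omega+tv\subset\Omega\text{ for all }t\ge0\}$$
is closed and convex. It contains every limit of $x_k/|x_k|$ with $x_k\in\Omega$ and $|x_k|\to\infty$ [10, §8]. In particular, $C$ contains the direction of every ray in $\Omega$, and $C\ne\{0\}$ if $\Omega$ is unbounded.

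We call $\Omega$ *line-free* if it contains no line. Otherwise $\Omega=\mathbb R\times K$ after a rotation. If $K$ is bounded we call $\Omega$ a *cylinder*. If $K$ is unbounded, it contains a ray, so $\Omega$ contains a two-dimensional half-plane.

For a unit vector $y$, put $A_y(t)=\lambda_{n-1}(\{x\in\Omega:\langle y,x\rangle=t\})$. Then
$$\|g^{L_y}\|_{L^p(\Omega)}^p=\int_{\mathbb R}|g(t)|^pA_y(t)\,dt.\tag{1}$$
We call $y$ *proper* if $\langle y,v\rangle\neq0$ for all $v\in C\setminus\{0\}$, and *positive* if $\langle y,v\rangle>0$ for all such $v$. If $y$ is not proper, every nonempty section is relatively open and stable under translation along a ray. In that case $A_y$ takes only the values $0$ and $\infty$.

**Lemma 2.1.** *Let $\Omega$ be an unbounded line-free convex domain. Positive vectors exist, and every proper vector is positive up to sign. For positive $y$ the following hold.*

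1. *There are $c,u>0$ such that $\langle y,x\rangle+u\ge c(1+|x|)$ on $\Omega$.*
2. *$A_y$ is finite and nondecreasing. It is positive exactly on an interval $(t_0,\infty)$ containing $0$, and $A_y(st)\le s^{n-1}A_y(t)$ for $s\ge1$, $t\ge0$.*
3. *For each $b>t_0$, we have $A_y(t+b)\asymp w_\Omega(t)$ on $t\ge0$.*

*Proof.* Since $C$ contains no line, $C\setminus\{0\}$ is convex. Hence a proper vector has constant sign on it. The convex hull of the unit vectors in $C$ is compact and omits $0$. Separating it from $0$ gives a positive vector.

For positive $y$, every limit point of $\langle y,x\rangle/|x|$ as $|x|\to\infty$ in $\Omega$ is at least $\min\{\langle y,v\rangle:v\in C,\ |v|=1\}>0$. This proves item 1 and shows that the sections are bounded. Translation along a nonzero $v\in C$ maps each section into every later one. Together with $s^{-1}\Omega\subset\Omega$, this proves item 2.

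Let $V(t)=\lambda_n(\{x\in\Omega:|x|<t\})$ and $U(t)=\int_{-u}^tA_y$. For $t\ge1$,
$$\tfrac t2A_y(\tfrac t2)\le U(t)\le(t+u)A_y(t),\qquad V(t)\le U(t)\le V((1+u)t/c).$$
Also $V(st)\le s^nV(t)$ for $s\ge1$. Thus $A_y(t)\asymp V(t)/t$ on $t\ge1$, which is item 3 for $b=1$. By item 2, $A_y(t+b)\asymp A_y(t+1)$ on $t\ge0$ for every $b>t_0$. ∎

In particular, $w_\Omega$ is bounded below by a positive constant and is $O((1+t)^{n-1})$. It is comparable to $(1+t)^{n-1}$ for a cone, to $(1+t)^{(n-1)/2}$ for a paraboloid, and to $1$ for a half-strip.

**Difference operators.** We need the following form of a classical regularity fact.

**Lemma 2.2.** *Let $g:\mathbb R\to\mathbb R$ be measurable, $J$ an open interval, $m\ge0$ and $\epsilon>0$.*

1. *If $\sup_{0<s<\epsilon}\|\Delta_s^mg\|_{L^1(J)}<\infty$, then $g$ is locally integrable on $J$.*
2. *If $\Delta_s^mg=0$ a.e. on $J$ for each $s\in(0,\epsilon)$, then $g$ is a.e. equal to a polynomial on $J$.*

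*Proof.* We may assume $m\ge1$. Given $[a,b]\subset J$, choose $B$ so that $Z=\{t\in[a,b+m\epsilon]:|g(t)|>B\}$ has measure less than $\epsilon/(2m)$. For $t\in[a,b]$, the numbers $s\in(0,\epsilon)$ with $t+s,\dots,t+ms\notin Z$ form a set of measure at least $\epsilon/2$. For these $s$ we have $|g(t)|\le2^mB+|\Delta_s^mg(t)|$. Therefore
$$|g(t)|\le2^mB+\frac2\epsilon\int_0^\epsilon|\Delta_s^mg(t)|\,ds.$$
Integrating over $[a,b]$ proves item 1. In item 2, $g$ is thus a distribution on $J$, and $g^{(m)}=\lim_{s\downarrow0}s^{-m}\Delta_s^mg=0$. ∎

## 3 Approximation capabilities

In this section we show that one nonzero, suitably integrable network in one variable is enough for universal approximation.

### 3.1 Networks in one variable

Let $E$ be either $L^p(\mathbb R)$ or $E_\Omega=L^p(\mathbb R^+,w_\Omega\,dt)$, where $\Omega$ is an unbounded line-free convex domain. Let $W$ be the closure of $\mathcal S_1(\phi)\cap E$ in $E$. When $E=E_\Omega$, networks are restricted to $\mathbb R^+$, and nothing is required of them on the negative half-line.

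For $a>0$ and $b\ge0$, put $T_{a,b}f(t)=f(at+b)$. For positive $y$ and $s\ge0$, Lemma 2.1 gives
$$A_y((s-b)/a)\le\max(1,a^{1-n})A_y(s).\tag{2}$$
So in both cases the operators $T_{a,b}$ are bounded on $E$, locally uniformly in $(a,b)$, and they preserve $W$. Continuous functions of compact support are dense in $E$, so $(a,b)\mapsto T_{a,b}f$ is continuous. Consequently, for $f\in W$, every integral of $T_{a,b}f$ against a finite measure on a compact set of parameters lies in $W$.

**Lemma 3.1.** *If $W\ne\{0\}$, there is a nonzero smooth function $G$, on $\mathbb R$ or on $[0,\infty)$ respectively, such that for every $j\ge0$*
$$G^{(j)}\in W,\qquad |G^{(j)}(t)|\le C_j(1+|t|)^{-j-1/p}.$$

*Proof.* Take $0\ne g\in W$ and $\psi,\eta\in C_c^\infty(\mathbb R^+)$. Define
$$f(t)=\int g(t+b)\psi(b)\,db,\qquad G(t)=\int f(at)\eta(a)\,da.$$
If $\psi$ and $\eta$ are probability densities concentrated close enough to $0$ and $1$ respectively, then $G\ne0$.

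The derivatives $f^{(j)}(t)=(-1)^j\int g(t+b)\psi^{(j)}(b)\,db$ lie in $W$. They are bounded by Hölder's inequality, because $E$ embeds in unweighted $L^p$. Hence the derivatives $G^{(j)}(t)=\int f^{(j)}(at)a^j\eta(a)\,da$ also lie in $W$ and are bounded. Integration by parts in $a$ gives
$$t^jG^{(j)}(t)=(-1)^j\int f(at)\,(a^j\eta(a))^{(j)}\,da.$$
By Hölder's inequality the right side is $O(|t|^{-1/p})$. ∎

The next lemma finds functions in $W$ that do not depend on $\phi$. Its second part is a variant of classical results (compare [12]) and rests on a theorem of Wiener type [11, Theorem 9.3]: *if $k\in L^\infty(\mathbb R)$ and $f*k=0$ for all $f$ in a subspace $Y\subset L^1(\mathbb R)$, then $\widehat k$ is supported in the set of common zeros of the functions $\widehat f$, $f\in Y$.*

**Lemma 3.2.** *Assume $W\ne\{0\}$.*

1. *If $E=E_\Omega$, then $(1+t)^{-n-1}\in W$.*
2. *If $E=L^p(\mathbb R)$, then $\gamma'\in W$ for every $\gamma\in C_c^\infty(\mathbb R)$.*

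*Proof.* Let $G$ be as in Lemma 3.1.

For item 1, put $m=n+1$, choose $b\ge0$ with $G(b)\ne0$, and set
$$Q(r)=\int_0^rs^{m-1}G^{(m)}(s+b)\,ds.$$
For each $j$ we have $r^jG^{(j)}(r+b)\to0$ as $r\to\infty$. Repeated integration by parts therefore gives
$$Q(\infty)=(-1)^m(m-1)!\,G(b)\ne0.$$
In particular $Q$ is bounded. For $R>1$, the space $W$ contains
$$\int_{1/R}^Ra^{m-1}\,T_{a,a+b}G^{(m)}(t)\,da=\frac{Q(R(1+t))-Q((1+t)/R)}{(1+t)^m}.$$
Since $(1+t)^{-m}\in E_\Omega$, dominated convergence shows that these functions tend to $Q(\infty)(1+t)^{-m}$ in $E_\Omega$ as $R\to\infty$.

For item 2, let $h\in L^q(\mathbb R)$ annihilate $W$. The function $H=G'$ is nonzero and lies in $W\cap L^1(\mathbb R)$. Here $W$ is invariant under all invertible affine substitutions, so $H(a\,\cdot)*h=0$ for all $a\ne0$. The bounded smooth function $k(b)=\int h(t)\gamma(t-b)\,dt$ then satisfies $H(a\,\cdot)*k=0$ as well.

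The Fourier transforms of the functions $H(a\,\cdot)$ have no common zero outside the origin. Hence $\widehat k$ is supported at $0$, so $k$ is a bounded polynomial, that is, a constant. Thus $\int h\gamma'=-k'(0)=0$, and the Hahn–Banach theorem gives $\gamma'\in W$. ∎

### 3.2 Lifting theorems

**Lemma 3.3.** *Let $\Omega\subset\mathbb R^n$ be open. Suppose $\ell(x)=\langle y,x\rangle+u$, with $u>0$, satisfies $\ell(x)\ge2(1+|x|)$ on $\Omega$. Then the functions $(\ell(x)+\langle z,x\rangle)^{-n-1}$, $|z|<1$, span a dense subspace of $L^p(\Omega)$.*

*Proof.* Let $h\in L^q(\Omega)$ annihilate these functions. The projective map $\Pi(x)=x/\ell(x)$ sends $\Omega$ into the ball of radius $1/2$. It is a homeomorphism onto its image, with inverse $\xi\mapsto u\xi/(1-\langle y,\xi\rangle)$. Let $\mu$ be the image under $\Pi$ of the finite signed measure $h\ell^{-n-1}dx$. Then
$$\int(1+\langle z,\xi\rangle)^{-n-1}\,d\mu(\xi)=0\qquad(|z|<1).$$
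Differentiating at $z=0$ shows that all moments of $\mu$ vanish. By the Weierstrass theorem $\mu=0$, and so $h=0$. ∎

**Theorem 3.4.** *Let $\Omega$ be an unbounded line-free convex domain and $1\le p<\infty$. If $\mathcal S_1(\phi)\cap E_\Omega\ne\{0\}$, then $\mathcal N^p(\phi,\Omega)$ is dense in $L^p(\Omega)$.*

*Proof.* Lemma 2.1 provides, after rescaling, a function $\ell$ as in Lemma 3.3. Fix $|z|<1$ and put $\ell_z(x)=\ell(x)+\langle z,x\rangle$. On $\Omega$ we have $\ell_z(x)-1\ge1+|x|$. Hence $\ell_z(x)-1=a\langle y',x\rangle+b$ with $a,b>0$ and a positive unit vector $y'$. By (1), (2) and Lemma 2.1,
$$\|f\circ(\ell_z-1)\|_{L^p(\Omega)}^p=\frac1a\int_0^\infty|f(s)|^pA_{y'}\Big(\frac{s-b}a\Big)\,ds\le C_z\|f\|_{E_\Omega}^p.$$
So $f\mapsto f\circ(\ell_z-1)$ maps $W$ into the closure of $\mathcal N^p(\phi,\Omega)$. By Lemma 3.2 this closure contains every $\ell_z^{-n-1}$, and Lemma 3.3 completes the proof. ∎

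On a cylinder $\Omega=\mathbb R\times K$ we write points as $(t,x)$ and define
$$M:L^1(\Omega)\to L^1(K),\qquad Mf(x)=\int_{\mathbb R}f(t,x)\,dt.$$

**Theorem 3.5.** *Let $\Omega=\mathbb R\times K$ be a cylinder, and assume $\mathcal S_1(\phi)\cap L^p(\mathbb R)\ne\{0\}$. If $1<p<\infty$, then $\mathcal N^p(\phi,\Omega)$ is dense in $L^p(\Omega)$. If $p=1$, its closure contains $\ker M$.*

*Proof.* Let $h\in L^q(\Omega)$ annihilate $\mathcal N^p(\phi,\Omega)$. For $z\in\mathbb R^{n-1}$, the map $f\mapsto f(t+\langle z,x\rangle)$ is bounded from $L^p(\mathbb R)$ to $L^p(\Omega)$ and takes networks to networks. Lemma 3.2 therefore gives
$$\int_\Omega\gamma'(t+\langle z,x\rangle)\,h(t,x)\,dt\,dx=0\qquad(\gamma\in C_c^\infty(\mathbb R)).$$
For bounded $z$ the integrand is supported in a fixed bounded set, so we may apply $\partial_z^\alpha$ at $z=0$. We obtain
$$\int_{\mathbb R}\gamma^{(|\alpha|+1)}(t)\,h_\alpha(t)\,dt=0,\qquad h_\alpha(t)=\int_Kx^\alpha h(t,x)\,dx.$$
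Thus each $h_\alpha$ is a.e. a polynomial. It also lies in $L^q(\mathbb R)$.

If $p>1$, then $q<\infty$ and all $h_\alpha$ vanish. By the Weierstrass theorem, $h(t,\cdot)=0$ for a.e. $t$.

If $p=1$, all $h_\alpha$ are constant. Outside a null set of $t$, the functions $h(t,\cdot)$ have the same moments and so coincide. Hence $h$ does not depend on $t$, and it annihilates $\ker M$.

In both cases the Hahn–Banach theorem gives the claim. ∎

### 3.3 Neural networks with common activation functions

**Theorem 3.6.** *Let $\phi$ be locally bounded and not a.e. equal to a polynomial. Suppose that for some $k\ge0$ it is of class $C^k$ outside a bounded interval, with $\phi^{(k)}(t)=O(|t|^{-n-1})$ as $|t|\to\infty$. Then $\mathcal S_n(\phi)$ is a universal approximator in $L^p(\Omega)$ for every unbounded line-free convex domain and $1\le p<\infty$, and for every cylinder and $1<p<\infty$.*

*Proof.* By Lemma 2.2, some $g=\Delta_s^k\phi$ is not a.e. zero. It is locally bounded and is $O(|t|^{-n-1})$ at infinity. After a translation it is also nonzero on $\mathbb R^+$. Apply Theorems 3.4 and 3.5. ∎

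The theorem covers the logistic function, tanh, arctan, the Heaviside function, ReLU and its powers, LeakyReLU, ELU, Softplus, GELU and SiLU. It applies in particular to every light cone $\{(t,x):|x|<ct\}$, $c>0$, in every dimension.

## 4 Inexpressivity

In this section we prove that the hypotheses of the lifting theorems are necessary.

### 4.1 Sums of ridge functions

A sum of ridge functions can be integrable although none of its terms is. We show that such a sum always yields a single integrable ridge function.

Let $F=\sum_{k=1}^Ng_k^{L_{y_k}}$, where the $y_k$ are nonzero and pairwise nonparallel. Fix $j$. For $k\ne j$, choose $v_k$ with $\langle y_k,v_k\rangle=0$ and $\langle y_j,v_k\rangle=1$. Since $\Delta_{sv_k}$ annihilates the $k$-th term,
$$\Big(\prod_{k\ne j}\Delta_{sv_k}\Big)F=(\Delta_s^{N-1}g_j)^{L_{y_j}}\qquad(s\in\mathbb R).\tag{3}$$

**Proposition 4.1.** *Let $\Omega$ be an unbounded convex domain. Let $F$ be as above, with measurable $g_k$ and unit vectors $y_k$, and assume $0<\|F\|_{L^p(\Omega)}<\infty$. Then there are an index $j$ and numbers $s>0$, $\theta\in(0,1)$ such that $g(t)=(\Delta_s^{N-1}g_j)(\theta t)$ satisfies*
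$$0<\|g^{L_{y_j}}\|_{L^p(\Omega)}<\infty.$$
*Moreover, $y_j$ is proper.*

*Proof.* The domain contains parallel rays starting from all points of a ball. By Fubini's theorem, no nonzero polynomial lies in $L^p(\Omega)$. Hence some $g_j$ is not a.e. a polynomial on the open interval $J=\{\langle y_j,x\rangle:x\in\Omega\}$. The intervals $\theta J$ increase to $J$ as $\theta\uparrow1$, so the same is true on $\theta J$ for some $\theta<1$.

Let $B\subset\Omega$ be a ball centered at $0$. By convexity, $\theta\Omega+(1-\theta)B\subset\Omega$. So for all small $s>0$ the left side of (3) lies in $L^p(\theta\Omega)$. By Lemma 2.2, for one such $s$ the function $\Delta_s^{N-1}g_j$ is not a.e. zero on $\theta J$. The right side of (3) is then a nonzero element of $L^p(\theta\Omega)$, and rescaling gives the first claim.

If $y_j$ were not proper, the integral (1) would be $0$ or $\infty$. ∎

**Theorem 4.2.** *If a convex domain $\Omega$ contains a half-plane, then every finite sum of measurable ridge functions that lies in $L^p(\Omega)$ vanishes a.e. on $\Omega$. In particular, $\mathcal N^p(\phi,\Omega)=\{0\}$ for every $\phi$.*

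*Proof.* The cone $C$ contains a set $\{sv+tv':s\in\mathbb R,\ t\ge0\}$ with $v,v'$ linearly independent. Every linear functional vanishes at some nonzero point of this set, so no vector is proper. Collect the terms with parallel directions and apply Proposition 4.1. ∎

### 4.2 The classification

**Theorem 4.3.** *Let $\phi$ be measurable, $1\le p<\infty$, and let $\Omega$ be an unbounded convex domain containing no half-plane. Put $E=E_\Omega$ if $\Omega$ is line-free, and $E=L^p(\mathbb R)$ if $\Omega$ is a cylinder. Consider the statements:*

1. *$\mathcal N^p(\phi,\Omega)$ is dense in $L^p(\Omega)$;*
2. *$\mathcal N^p(\phi,\Omega)\ne\{0\}$;*
3. *$\mathcal S_1(\phi)\cap E\ne\{0\}$.*

*Statements 2 and 3 are always equivalent. All three are equivalent unless $\Omega$ is a cylinder and $p=1$.*

*Proof.* By Theorems 3.4 and 3.5, it remains to show that statement 2 implies statement 3. Let $0\ne F\in\mathcal N^p(\phi,\Omega)$.

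If $\Omega$ is a cylinder, Fubini's theorem gives $x\in K$ such that $F(\cdot,x)$ is a nonzero element of $\mathcal S_1(\phi)\cap L^p(\mathbb R)$.

Let $\Omega$ be line-free. Collecting neurons with parallel weights writes $F$ as in Proposition 4.1, with all $g_k\in\mathcal S_1(\phi)$. We obtain $g\in\mathcal S_1(\phi)$ and a proper $y$ such that $0<\int|g|^pA_y<\infty$. Replacing $(y,g(t))$ by $(-y,g(-t))$ if necessary, we may assume that $y$ is positive. With $t_0$ as in Lemma 2.1, choose $b>t_0$ such that $g$ is not a.e. zero on $(b,\infty)$. By item 3 of that lemma, $g(\cdot+b)$ is a nonzero element of $E_\Omega$. ∎

Every monotone sigmoid is a universal approximator on a cylinder for $p>1$, since $\Delta_1\phi$ is a nonzero element of $L^1(\mathbb R)\cap L^\infty(\mathbb R)$. On light cones this is no longer true.

**Corollary 4.4.** *Let $\Omega$ be an unbounded line-free convex domain. If $w_\Omega$ is bounded, then $\mathcal N^p(\phi,\Omega)$ is dense for every monotone sigmoid $\phi$ and every $p$. If $w_\Omega$ is unbounded, there is a $C^\infty$ monotone sigmoid $\phi$ such that $\mathcal N^p(\phi,\Omega)=\{0\}$ for every $p$.*

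*Proof.* For the first claim, apply Theorem 3.4 to a translate of $\Delta_1\phi$.

For the second, let $A=A_y$ with $y$ positive, so that $A(t)\to\infty$. Choose $R_k\ge1$ with $R_{k+1}\ge(k+1)R_k$ and $A(R_k)\ge2^{k^2}$. Let $H$ be smooth, equal to $0$ on $(-\infty,0]$, strictly increasing on $[0,1]$, and equal to $1$ on $[1,\infty)$. Put
$$\sigma(t)=\sum_{k\ge1}2^{-k}\big(H(t-R_k)-H(-t-R_k)\big),\qquad\phi=\frac{1+\sigma}2.$$
Then $\phi$ is a smooth monotone sigmoid. Nonzero constants are not in $E_\Omega$. Since $\sigma$ is odd, every nonconstant $g\in\mathcal S_1(\phi)$ has the form
$$g(t)=c+\sum_ic_i\,\sigma(a_it+b_i),$$
where $a_i>0$, $c_i\ne0$, and the pairs $(a_i,b_i)$ are distinct.

Let $a=a_1$, $B=1+\max|b_i|$, and $Q(s)=\sum_{a_i=a}c_iH(s+b_i)$. The term with the largest $b_i$ starts to vary before the others, so $Q$ is not constant on $[-B,B]$. Its distance $\delta$ from the constants in $L^p(-B,B)$ is therefore positive.

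Consider $t=(R_k+s)/a$ with $|s|\le B$ and $k$ large. If $a_i\ne a$, then $a_it+b_i=(a_i/a)R_k+O(1)$ stays in a single gap between the intervals $[R_j,R_j+1]$, and $\sigma$ is constant there. Hence $g(t)=\kappa_k+2^{-k}Q(s)$ for a constant $\kappa_k$. By Lemma 2.1,
$$\int_0^\infty|g|^pA\ge a^{-1}A\Big(\frac{R_k}{2a}\Big)2^{-kp}\delta^p\ge c'\,2^{k^2-kp},$$
with $c'>0$ independent of $k$. So $g\notin E_\Omega$, and Theorem 4.3 applies. ∎

## 5 Integrable networks on cylinders

We now treat the case $p=1$ on a cylinder. Call an integer $m\ge0$ *admissible* for $\phi$ if some $g\in\mathcal S_1(\phi)$ satisfies
$$\sup_{|s|\le1}\|\Delta_s^mg\|_{L^1(\mathbb R)}<\infty,\qquad\int_{\mathbb R}\Delta_s^mg=s^m\quad(|s|\le1).\tag{4}$$
For $m=0$ this means $g\in L^1(\mathbb R)$ and $\int g=1$. Let $d(\phi)$ be the supremum of the admissible integers, or $-1$ if there are none. Let $\mathcal P_d$ be the space of polynomials on $K$ of degree at most $d$, with $\mathcal P_{-1}=\{0\}$ and $\mathcal P_\infty$ the space of all polynomials.

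**Theorem 5.1.** *Let $\Omega=\mathbb R\times K$ be a cylinder, assume $\mathcal S_1(\phi)\cap L^1(\mathbb R)\ne\{0\}$, and put $d=d(\phi)$. If $d<\infty$, then*
$$\overline{\mathcal N^1(\phi,\Omega)}=\{f\in L^1(\Omega):Mf\in\mathcal P_d\}.$$
*If $d=\infty$, then $\mathcal N^1(\phi,\Omega)$ is dense in $L^1(\Omega)$.*

*Proof.* Write $\mathcal N=\mathcal N^1(\phi,\Omega)$. It suffices to prove $M\mathcal N=\mathcal P_d$. Indeed, Theorem 3.5 then gives
$$\mathcal N\subset M^{-1}\mathcal P_d=\mathcal N+\ker M\subset\overline{\mathcal N}.$$
The space $M^{-1}\mathcal P_d$ is closed if $d<\infty$. It is dense if $d=\infty$, because polynomials are dense in $L^1(K)$ and $M$ has the bounded right inverse $P\mapsto I_{[0,1]}(t)P(x)$.

*Step 1: $\mathcal P_d\subset M\mathcal N$.* Let $g$ satisfy (4), and let $s(x)$ be an affine function with $|s|\le1$ on $K$. Then
$$F(t,x)=\sum_{i=0}^m(-1)^{m-i}\binom mi\,g(t+is(x))$$
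lies in $\mathcal N$, and $MF=s(x)^m$. Such powers span $\mathcal P_m$.

*Step 2: decomposition of an integrable network.* Let $F\in\mathcal N$. Replace $F$ by $2F(t,x)-2F(2t,x)$. This leaves $MF$ unchanged and cancels the neurons that do not depend on $t$. So we may assume
$$F(t,x)=\sum_{k=1}^Ng_k(t+\langle z_k,x\rangle),$$
with $g_k\in\mathcal S_1(\phi)$ and distinct $z_k$.

Apply (3) on $\mathbb R\times B$, where $B$ is a ball with closure in $K$. For some $\epsilon>0$ and all $|s|\le\epsilon$ we get
$$\lambda_{n-1}(B)\,\|\Delta_s^{N-1}g_k\|_{L^1(\mathbb R)}\le2^{N-1}\|F\|_{L^1(\Omega)}.$$
Hence $\|\Delta_s^Ng_k\|_{L^1(\mathbb R)}$ is bounded for $|s|\le\epsilon$, and $g_k$ is locally integrable by Lemma 2.2.

We split $g_k$ by Steklov means, as in [4, Chapter 6]. With $\delta=\epsilon/N$, put
$$e_k=(-1)^N\int_{[0,1]^N}\Delta^N_{\delta(\tau_1+\dots+\tau_N)}g_k\,d\tau,\qquad f_k=g_k-e_k.$$
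Then $e_k\in L^1(\mathbb R)$. If $\Gamma_k$ is an $N$-fold primitive of $g_k$, expanding the difference gives
$$f_k=\sum_{i=1}^N(-1)^{i+1}\binom Ni(i\delta)^{-N}\Delta_{i\delta}^N\Gamma_k.$$
So $f_k^{(N-1)}$ is locally absolutely continuous and $f_k^{(N)}\in L^1(\mathbb R)$.

*Step 3: $MF$ is a polynomial.* Taylor's formula for $f_k$ gives
$$g_k(t+s)=g_k(t)+\sum_{j=1}^N\frac{s^j}{j!}f_k^{(j)}(t)+r_k(t,s),$$
$$r_k(t,s)=\Delta_se_k(t)+\frac{s^N}{(N-1)!}\int_0^1(1-\tau)^{N-1}\Delta_{\tau s}f_k^{(N)}(t)\,d\tau.$$
The function $r_k(\cdot,s)$ has integral zero, and its $L^1$ norm is bounded for bounded $s$. Substituting $s=\langle z_k,x\rangle$ and summing over $k$, we obtain
$$F(t,x)=\sum_{|\alpha|\le N}c_\alpha(t)x^\alpha+R(t,x),\qquad R\in\ker M,$$
where $c_0=\sum_kg_k$ and $c_\alpha=\frac1{\alpha!}\sum_kz_k^\alpha f_k^{(|\alpha|)}$ for $\alpha\ne0$.

All norms on $\mathcal P_N$ are equivalent, so $|c_\alpha(t)|\le C'\|(F-R)(t,\cdot)\|_{L^1(K)}$. Thus every $c_\alpha$ is integrable, and
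$$MF=\sum_{|\alpha|\le N}\kappa_\alpha x^\alpha,\qquad\kappa_\alpha=\int_{\mathbb R}c_\alpha.$$

*Step 4: the degree of $MF$.* Suppose $\kappa_\alpha\ne0$. Put $m=|\alpha|$ and $g=(\kappa_\alpha\alpha!)^{-1}\sum_kz_k^\alpha g_k\in\mathcal S_1(\phi)$. If $m=0$, then $g=c_0/\kappa_0$ satisfies (4). If $m\ge1$, then $g=e+f$ with $e\in L^1(\mathbb R)$ and $f^{(m)}=c_\alpha/\kappa_\alpha$. The identity
$$\Delta_s^mg(t)=\Delta_s^me(t)+s^m\int_{[0,1]^m}f^{(m)}\big(t+s(\tau_1+\dots+\tau_m)\big)\,d\tau$$
again gives (4). So $m\le d$, and $MF\in\mathcal P_d$. ∎

**Corollary 5.2.** *If $|\phi(t)|=O((1+|t|)^r)$ on $\mathbb R$ for some $r\ge0$, then $d(\phi)\le r+1$, and $\mathcal S_n(\phi)$ is not a universal approximator in $L^1$ of any cylinder. Moreover, $d(\phi)=1$ for monotone sigmoids, and $d(\phi)=2$ for ReLU, LeakyReLU, ELU, Softplus, GELU and SiLU.*

*Proof.* Let $g$ satisfy (4) with $m\ge1$, and let $\Gamma$ be a primitive of $g$. The limits of $\Delta_1^m\Gamma$ at $\pm\infty$ exist and differ by $1$, so one of them is a number $L\ne0$. Summing $m$ times gives $\Gamma(k)/k^m\to L/m!$ as the integer $k$ tends to that end. Since $\Gamma(k)=O(|k|^{r+1})$, we have $m\le r+1$. Failure of density follows from Theorem 5.1, or from Theorem 4.3 if $\mathcal S_1(\phi)\cap L^1(\mathbb R)=\{0\}$.

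A function $\beta$ of bounded variation satisfies
$$\|\Delta_s\beta\|_{L^1(\mathbb R)}\le|s|\operatorname{Var}\beta,\qquad\int_{\mathbb R}\Delta_s\beta=s\,(\beta(\infty)-\beta(-\infty)).$$
So $1$ is admissible for a monotone sigmoid, for which $r=0$. Each of the other listed functions is a primitive of such a $\beta$ with $\beta(\infty)\ne\beta(-\infty)$, and has $r=1$. The identity $\Delta_s^2\phi(t)=\int_0^s\Delta_s\beta(t+\tau)\,d\tau$ shows that $2$ is admissible. ∎

ReLU networks are dense in $L^1(\mathbb R)$. The lifting theorem of [14] is therefore false for $p=1$, and the range $p>1$ in Theorem 3.5 is optimal. We do not know whether $d(\phi)=\infty$ occurs for some activation function that is not polynomially bounded.

## 6 Nonconvex domains

The following two examples show that, without convexity, a bounded thickening of the domain can change the answer. The second also shows that the alternative "dense or zero" can fail.

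**Example 6.1.** *For $1\le p<\infty$, shallow ReLU networks are universal approximators in $L^p$ of the double light cone $D=\{(t,x)\in\mathbb R\times\mathbb R^{n-1}:|x|<|t|\}$.*

*Proof.* Let $D^+=D\cap\{t>0\}$ and $|y-(4,0)|<1$. On $D$, the function $\langle y,\cdot\rangle$ has the sign of $t$. Let $f$ be continuous and piecewise linear, with compact support in $\mathbb R^+$. Then $f^{L_y}$ is a ReLU network that vanishes on $D\setminus D^+$, and $\|f^{L_y}\|_{L^p(D)}^p=c_y\int_0^\infty|f(s)|^ps^{n-1}ds$.

Such $f$ are dense in $L^p(\mathbb R^+,s^{n-1}ds)$. So the closure of the networks contains $I_{D^+}\cdot(2+\langle y,\cdot\rangle)^{-n-1}$. By Lemma 3.3 with $\ell=4t+2$, it contains $L^p(D^+)$. The other half of $D$ is symmetric. ∎

**Example 6.2.** *Let $\Omega=\{(t,x)\in\mathbb R^2:|x|<1+|t|\}$ and $1\le p<\infty$. Then $\mathcal N^p(\mathrm{ReLU},\Omega)$ is neither zero nor dense.*

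*Proof.* A hat function of $t$ is a nonzero element. Now let $F\in\mathcal N^p(\mathrm{ReLU},\Omega)$ and $\Omega'=\{|x|\le(1+|t|)/2\}$. The plane is a finite union of closed convex polygonal regions $P$, each with nonempty interior, on which $F$ is affine. If $P\cap\Omega'$ is unbounded, then $P$ has a recession direction $(\pm1,c)$ with $|c|\le1/2$. In that case $P\cap\Omega$ contains a half-strip, which forces $F|_P=0$. So $F$ vanishes on $\Omega'$ outside a bounded set.

For $|c|<1/2$, the network $F(t,ct+s)$ is therefore integrable on $\mathbb R\times(-\frac12,\frac12)$. By Theorem 5.1 and Corollary 5.2, $\int F(t,ct+s)\,dt$ is a polynomial in $s$ of degree at most two. Take $\psi\in C_c^\infty(-\frac12,\frac12)$ with $\int\psi=1$. Then $\iint F(t,x)\psi'''(x-ct)\,dt\,dx=0$. Averaging in $c$ gives $\int Fh=0$, where
$$h(t,x)=\int\psi'''(x-ct)\,\psi(c)\,dc.$$
The function $h$ is bounded, continuous and supported in $\Omega'$. It is nonzero because $h(0,x)=\psi'''(x)$. Three integrations by parts in $c$ give $h=O(|t|^{-3})$, so $h\in L^1\cap L^\infty$. Thus $h$ is a nonzero element of $L^q(\Omega)$ that annihilates $\mathcal N^p(\mathrm{ReLU},\Omega)$. ∎
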